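# Approximation and Hardness for $(k,\lambda)$-Subgraph Problems Beyond $\lambda=2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how cheaply one can buy a network with connectivity $\lambda$ on $k$ vertices of one's choice. Polylogarithmic approximations are known for $\lambda\le 2$, including the $O(\log n)$-approximation of Khani and Salavatipour [15] for $\lambda=2$. For $\lambda\ge3$ the problem has two inequivalent forms. In the $(k,\lambda)$-Steiner subgraph problem, at least $k$ terminals must each have $\lambda$ disjoint paths to a root. For every $\lambda$ we give a deterministic $O(\lambda^5\log^2 n\log\log n)$-approximation for edge-disjoint paths and an $O(\lambda^7\log^2 n\log\log n)$-approximation for vertex-disjoint paths. The main tool is a pruning theorem for networks of arbitrary connectivity. For fixed $\lambda\ge3$ we rule out constant ratios, assuming the Small-Set Expansion Hypothesis and NP $\not\subseteq$ BPP. In the $(k,\lambda)$-subgraph problem of Lau et al. [16], the subgraph itself must be $\lambda$-edge-connected. We show that for every fixed $\lambda\ge3$ this form is NP-hard to approximate within $2^{\log^{1-\epsilon}n}$.

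## 1 Introduction

The input to each problem below includes a simple undirected graph $G=(V,E)$ on $n$ vertices, nonnegative edge costs $c$, a quota $k$ and a connectivity requirement $\lambda$. An edge can be bought only once, and the costs need not be metric.

**$(k,\lambda)$-Subgraph Problem:** Find a cheapest $\lambda$-edge-connected subgraph with at least $k$ vertices. This problem was introduced in [16]. For $\lambda=1$ it is $k$-MST.

**$(k,\lambda)$-Steiner Subgraph Problem:** The input also has a set $T$ of terminals and a root $r\notin T$. A subgraph *serves* a terminal $v$ if it contains $\lambda$ disjoint $v,r$-paths. In the *edge version* the paths are edge-disjoint. In the *vertex version* they are also internally vertex-disjoint. Find a cheapest subgraph that serves at least $k$ terminals.

For $\lambda\le2$, the vertices that are $\lambda$-edge-connected to $r$ induce a $\lambda$-edge-connected subgraph. Accordingly, the algorithms of [15, 16] solve the first problem by solving the second. For $\lambda\ge3$ the problems separate. If every edge of $K_4$ is subdivided, the four original vertices are pairwise 3-edge-connected, but no subgraph with an edge is 3-edge-connected.

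The main obstacle to higher connectivity is *pruning*. LP rounding gives a network with a good cost per terminal, but it may serve far more than $k$ terminals. One must then extract a part that serves about $k$ of them at a proportional cost. For $\lambda=1$ one cuts up a tree. For $\lambda=2$, the algorithms of [15, 16] cut up a closed walk obtained from a nowhere-zero 6-flow. For $\lambda=3$ the network can be a cubic graph of large girth, in which every small subgraph is a forest.

**Related Work:** Garg [10] gave a 2-approximation for $k$-MST. For $\lambda=2$, Lau et al. [16] obtained the ratio $O(\log n\log k)$, and Khani and Salavatipour [15] improved it to $O(\log n)$. Chekuri and Korula [3] obtained $O(\log n\log k)$ for 2-vertex-connectivity and asked for approximations when $\lambda>2$. A different approach to $\lambda=2$ appears in [11].

When $\lambda$ is unbounded, the $(k,\lambda)$-subgraph problem is essentially as hard as densest $k$-subgraph [16]. With metric costs it has a constant ratio [21]. The related problem of finding a smallest subgraph of minimum degree 3 has no constant ratio unless P = NP [1]. Chen et al. [5] give polylogarithmic ratios for connecting groups of vertices by $\lambda$ edge-disjoint paths. Those paths may end at different members of a group, so they need not serve any single terminal. We know of no published polylogarithmic ratio for either of our problems with general costs and $\lambda\ge3$.

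**Our results:** The main result handles every $\lambda$ and both kinds of connectivity.

**Theorem 1** *The $(k,\lambda)$-Steiner subgraph problem has a deterministic polynomial time approximation algorithm with ratio $O(\lambda^5\log^2 n\log\log n)$ in the edge version and $O(\lambda^7\log^2n\log\log n)$ in the vertex version. Here $\lambda$ may be part of the input.*

Trying every root gives the same guarantee for making $k$ terminals pairwise $\lambda$-edge-connected. For $\lambda\le2$ the earlier ratios are better. Theorem 1 follows from the LP scheme of [15] and the following pruning theorem.

**Theorem 2** *Suppose $H$ serves $K$ terminals, in either version, and let $1\le k\le K$. Put $\ell=1+\ln\ln(8\lambda K)$ and $\Lambda=\lceil\ell\ln(8\lambda K)\rceil$. In polynomial time one can find a subgraph $H'\subseteq H$ and a set $P$ of $O(\lambda^5)$ of these terminals such that*

$$c(H')=O(\lambda^5\Lambda)\cdot\frac kK\cdot c(H),$$

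*and every graph that contains $H'$ and serves $P$ serves at least $k$ of the $K$ terminals.*

Section 4 shows that a factor $\Omega(\log K)$ is necessary for $\lambda=3$. So Theorem 2 is tight in that case up to a $\log\log K$ factor. Section 4 also shows that our LP has integrality gap $\Omega(\log n)$ for $\lambda=3$. We do not close the gap between this bound and Theorem 1. We do prove that, unlike for $k$-MST, a constant ratio is unlikely.

**Theorem 3** *Assume the Small-Set Expansion Hypothesis and NP $\not\subseteq$ BPP. For every fixed $\lambda\ge3$, neither version of the $(k,\lambda)$-Steiner subgraph problem has a constant factor approximation.*

Finally, the $(k,\lambda)$-subgraph problem itself has a sharp threshold. Its logarithmic ratio for $\lambda=2$ has no analogue for $\lambda=3$.

**Theorem 4** *For every fixed $\lambda\ge3$ and $\epsilon>0$, the $(k,\lambda)$-subgraph problem is NP-hard to approximate within $2^{\log^{1-\epsilon}n}$.*

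To prove Theorem 2, we group terminals that lie behind small separators and represent each group by a few portals. We then cut the network recursively along dual solutions of min-cost flow problems. Each cut passes through up to $\lambda-1$ vertices that the dual does not pay for. The key point is that, when the grouping is locally optimal, these vertices can be charged to the edges that the dual does pay for.

Several ingredients are borrowed. Region growing with a few exempt elements is used for multiroute cuts [4, 12]. The volume argument is due to Seymour [22], and its use across scales follows Even et al. [9]. Lemma 2 is a variant of a lemma of Chuzhoy and Khanna [7], proved by the method of [6].

## 2 Pruning Networks of Arbitrary Connectivity

This section establishes Theorem 2. We start by putting the two versions in a common form.

A vertex $v$ is *linked* to a set $B$ in an edge set $X$ if $v\in B$, or if $X$ contains $\lambda$ paths from $v$ to $B$ that pairwise share only $v$. Such paths form a *fan*. By Menger's theorem, $v$ is linked to $B$ exactly when, for every set $F\not\ni v$ of fewer than $\lambda$ vertices, $X-F$ connects $v$ to $B\setminus F$. Applying this criterion twice gives:

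**Lemma 1** *If $v$ is linked to $B$ in $X$ and every vertex of $B$ is linked to $B'$ in $X$, then $v$ is linked to $B'$ in $X$.*

Replace each edge $e$ by a path of three edges. Its middle edge costs $c(e)$ and its two outer edges cost zero. Next replace $r$ by a set $R$ of $\lambda$ twins with the same neighbors. In the edge version do the same to every original vertex, and identify each terminal with its first twin.

A subgraph serves $v$ if and only if $v$ is linked to $R$ using the middle edges of that subgraph and all outer edges. In one direction, send the $i$th path through the $i$th twins. In the other, project the fan to the original graph.

From now on $H=(V,E)$ is the transformed graph, $C=c(H)$, and $S$ is its set of $K$ terminals, all linked to $R$. By Lemma 1, it is enough to find a cheap edge set in which $k$ terminals are linked to a small set $P\subseteq S$.

**Boundaries and portals:** For $X\subseteq E$, let $\partial X$ consist of the endpoints of edges of $X$ that lie in $R$ or meet an edge of $E\setminus X$. The other endpoints form the interior $\operatorname{int}X$. An interior terminal is linked to $\partial X$ in $X$, as we see by truncating its fan to $R$. In particular $|\partial X|\ge\lambda$ if such a terminal exists. We also have

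$$|\partial(X\setminus Y)|+|\partial(Y\setminus X)|\le|\partial X|+|\partial Y|. \tag{1}$$

Indeed, a vertex counted on the left is counted on the right, and one counted twice on the left lies in both $\partial X$ and $\partial Y$.

The next lemma is proved in Appendix A.

**Lemma 2** *Let $Y\subseteq E$ and $U\subseteq S\cap\operatorname{int}Y$. For all but at most $|\partial Y|$ vertices $v\in U$, we can choose $\lambda$ paths in $Y$ from $v$ to $U\setminus\{v\}$ with pairwise disjoint sets of internal vertices. The costs of all the chosen paths, over all $v$, sum to at most $2c(Y)$.*

We will twice use the fact that a digraph of maximum out-degree $a$ has an independent set containing a $1/(2a+1)$ fraction of its vertices. This holds because every subgraph has a vertex of total degree at most $2a$.

**Lemma 3** *For any $X\subseteq E$ we can find a set $P(X)\subseteq S\cap\operatorname{int}X$ of size at most $(2\lambda-1)|\partial X|$ to which every interior terminal of $X$ is linked in $X$.*

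**Proof.** Start with $P=S\cap\operatorname{int}X$. Repeatedly delete a vertex $v$ that is linked to $P\setminus\{v\}$ in $X$. Lemma 1 preserves the linking property.

At the end, each $v\in P$ has a set $F_v\not\ni v$ of at most $\lambda-1$ vertices that separates it from $P\setminus\{v\}$ in $X$. Draw arcs from $v$ to $F_v\cap P$, and take an independent set $U$ with $|U|\ge|P|/(2\lambda-1)$. No $v\in U$ has the paths of Lemma 2, since one of them would avoid $F_v$. Hence $|U|\le|\partial X|$. ■

If $C=0$, Lemma 3 with $X=E$ proves the theorem. So assume $C>0$, and set

$$f=4\lambda,\qquad q=f^2+3f,\qquad g=q+f=O(\lambda^2).$$

**Grouping the terminals:** A *pocket* is an edge set with at most $f$ boundary vertices and between 1 and $k$ interior terminals. We maintain a family $\mathcal X$ of disjoint pockets, initially empty. A terminal interior to no member of $\mathcal X$ is *loose*. The members of $\mathcal X$ and the loose terminals are called *pieces*.

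A pocket $X$ owns its interior terminals, and its *portals* are the vertices of $P(X)$. A loose terminal owns itself and is its own portal. Thus the pieces partition $S$, and each has at most $g$ portals. A piece *lies in* an edge set $Y$ if it is a pocket contained in $Y$ or a loose terminal in $\operatorname{int}Y$. Define

$$\Phi=\sum_{X\in\mathcal X}\bigl(2|\partial X|-2\lambda+1\bigr)+\#\{\text{loose terminals}\}.$$

Every piece contributes at least 1. To *improve* $\mathcal X$ means to decrease the pair $(\Phi,\sum_{X\in\mathcal X}|X|)$ lexicographically. This can happen at most $(K+1)(|E|+1)$ times.

**Lemma 4** *We can improve $\mathcal X$ in polynomial time if we are given either of the following.*

*(a) An edge set $Y$ with $|\partial Y|\le f$ and at most $k$ interior terminals, in which more than $q$ pieces lie.*

*(b) A partition of some $X\in\mathcal X$ into nonempty sets $X_1,X_2$ such that at most $\lambda-1$ vertices meet both, and all of these vertices are in $\partial X$.*

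**Proof.** (a) While some $X\in\mathcal X$ has $|\partial(X\setminus Y)|>|\partial X|$, replace $Y$ by $Y\setminus X$. By (1) this decreases $|\partial Y|$, so it happens at most $f$ times. The pockets that lie in $Y$ continue to do so. A loose terminal that leaves $\operatorname{int}Y$ belongs to $\partial X$. Hence at least $q+1-f^2$ pieces lie in the final $Y$.

The new family consists of $Y$ and those sets $X\setminus Y$ that have an interior terminal. All of them are pockets, and $X\setminus Y$ contributes no more to $\Phi$ than $X$ did. Every newly loose terminal is in $\partial Y$. So $\Phi$ changes by at most $(2f-1)+f-(q+1-f^2)<0$.

(b) The interiors of $X_1$ and $X_2$ partition $\operatorname{int}X$. Also $\partial X_i\subseteq\partial X$, and $|\partial X_1|+|\partial X_2|\le|\partial X|+\lambda-1$. If both parts have an interior terminal, replacing $X$ by the two parts decreases $\Phi$. Otherwise replace $X$ by the part that has one. This removes edges without increasing $\Phi$. ■

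**Layouts:** A *layout* assigns an interval $I_w=[a_w,b_w]$ to each vertex $w$, so that for every edge $uw$ the distance between $I_u$ and $I_w$ is at most $c(uw)$. Let $\omega(\theta)$ be the number of intervals containing $\theta$, and put

$$\operatorname{val}[\theta_1,\theta_2]=\int_{\theta_1}^{\theta_2}(\lambda-\omega(\theta))\,d\theta .$$

Let $\operatorname{fan}(v,B)$ be the least cost of an edge set of $H$ that links $v$ to $B$, or $\infty$ if there is none. It can be computed by min-cost flow. Layouts are the corresponding dual solutions, as the next lemma shows. Its proof is in Appendix A.

**Lemma 5** *(a) Fix a layout, numbers $\theta_1<\theta_2$, and a vertex $v$ with $a_v\ge\theta_2$. Take $\lambda$ paths from $v$ to vertices $w$ with $b_w\le\theta_1$, with pairwise disjoint sets of internal vertices. Their costs sum to at least $\operatorname{val}[\theta_1,\theta_2]$.*

*(b) If $\operatorname{fan}(v,B)>\Gamma>0$, we can find a layout in $[0,\infty)$ and a number $D>0$ such that $a_v=D$, $a_w=0$ for all $w\in B$, and $\operatorname{val}[0,D]>\Gamma$.*

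A layout lets us *split* an edge set $Y$ at a level $\theta$ that is not an endpoint of an interval. Call $w$ *high* if $a_w>\theta$, *low* if $b_w<\theta$, and *middle* otherwise. Discard the edges of $Y$ that join a high vertex to a low one, and let $t$ be their number. Of the remaining edges, those with a high endpoint form $Y^+$ and the others form $Y^-$.

Only middle vertices can meet both parts. A new boundary vertex is either middle or an endpoint of a discarded edge. So if $\omega(\theta)\le\lambda-1$, then

$$|\partial Y^+|+|\partial Y^-|\le|\partial Y|+2(\lambda-1)+2t. \tag{2}$$

Let $\varepsilon=C/(8\lambda K)$ and $\psi(x)=x\max\{0,\ln(x/\varepsilon)\}$, with $\psi(0)=0$. We choose the level by the following region-growing lemma, also proved in Appendix A.

**Lemma 6** *If $\operatorname{val}[0,\tau]>\Delta\ge C/(2K)$, we can find a level $\theta\in(0,\tau)$ with $\omega(\theta)\le\lambda-1$ at which the split satisfies*

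$$\Delta\cdot t\le5\lambda\ell\,\bigl(\psi(c(Y))-\psi(c(Y^+))-\psi(c(Y^-))\bigr).$$

**The decomposition:** We maintain disjoint edge sets called *cells*, starting with the single cell $E$. Every piece starts out *live* and may later be *retired*. Each live piece will always lie in a cell. Put

$$\Delta_j=2^{-j}\Lambda kC/K\qquad\text{for }0\le j\le J=\lceil\log_2(\Lambda k)\rceil,$$

so that $C/(2K)<\Delta_J\le C/K$. Phase $j$, for $j=0,\dots,J$, runs the procedure of Figure 1 on every cell with $\Delta=\Delta_j$.

> **Process a cell $Y$**
>
> 1. If fewer than $g$ live pieces lie in $Y$, retire them and stop.
> 2. Form $B$ by taking one portal from each of $g$ live pieces in $Y$. A portal $v$ of a live piece in $Y$ is *far* if $\operatorname{fan}(v,B)>2\Delta$.
> 3. For each far $v$, take the layout and the number $D$ from Lemma 5(b), with $\Gamma=2\Delta$. The *height* of a live piece in $Y$ is the largest $b_w$ over its portals $w$. Let $\tau$ be the smaller of $D$ and the $g$th largest height.
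> 4. If $\operatorname{val}[0,\tau]>\Delta$ for some far $v$, split $Y$ by Lemma 6 using that layout. Retire the damaged pieces (defined below), and process the two new cells.
> 5. Otherwise retire every piece in $Y$ that has a far portal. Record $B$ as the *anchor set* of $(Y,j)$.

Figure 1: Processing a cell in phase $j$.

A split *damages* a live pocket in $Y$ if the pocket contains a discarded edge or has a middle vertex in its interior. It damages a live loose terminal in $Y$ if that terminal is middle or meets a discarded edge. A middle vertex accounts for at most one damaged piece, and a discarded edge for at most three. So at most $\lambda-1+3t$ pieces are damaged.

An undamaged loose terminal lies in $Y^+$ or in $Y^-$. If an undamaged pocket has edges in both, then Lemma 4(b) applies to it. In that case we improve $\mathcal X$ and restart from phase 0. We do the same if Lemma 4(a) applies to a new cell.

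If there is no restart, every undamaged piece lies in one of the two new cells. Its portals are all high if it lies in $Y^+$, and all low if it lies in $Y^-$.

At least $g$ of the live pieces in $Y$ have height at least $\tau>\theta$, and the undamaged ones among them lie in $Y^+$. The $g$ pieces that contribute to $B$ have a portal with $a_w=0<\theta$, and the undamaged ones among them lie in $Y^-$. If $t\le\lambda$, each side therefore contains at least $g-4\lambda+1>q$ pieces. Since Lemma 4(a) does not apply, we obtain:

$(*)$ *A cell created by a split with $t\le\lambda$ has more than $4\lambda$ boundary vertices or more than $k$ interior terminals.*

Each split discards an edge or produces two nonempty cells. So a run makes at most $2|E|$ splits, and the total time, including restarts, is polynomial.

We analyze the last run, which has no restart. At the end of phase $j$, let $m_j$ be the number of cells, $\beta_j$ the sum of their boundary sizes, and $t_j$ the number of edges discarded so far.

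The bounds of Lemma 6 telescope. The sum of $\Delta\cdot t$ over all splits is thus at most $5\lambda\ell\,\psi(C)\le5\lambda\Lambda C$. As the $\Delta_j$ decrease geometrically,

$$\sum_{j=0}^J\Delta_jt_j\le10\lambda\Lambda C. \tag{3}$$

The next lemma is where the middle vertices are paid for.

**Lemma 7** *For every $j$, we have $m_j\le 5t_j/\lambda+4K/k$ and $\beta_j\le12t_j+8\lambda K/k$.*

**Proof.** Since $|\partial E|\le\lambda$, inequality (2) gives $\beta_j\le2\lambda m_j+2t_j$. At most $2t_j/\lambda$ cells were created by a split with $t>\lambda$. At most $K/k$ cells have more than $k$ interior terminals. By $(*)$, all other cells, except possibly the initial one, have more than $4\lambda$ boundary vertices. Hence

$$m_j\le1+\frac{2t_j}\lambda+\frac Kk+\frac{\beta_j}{4\lambda}\le\frac{2K}k+\frac{5t_j}{2\lambda}+\frac{m_j}2 .$$

Both bounds follow. ■

**Lemma 8** *The number $u_j$ of pieces retired in phase $j$ satisfies*

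$$m_j+u_j=O(g)\cdot\bigl(t_j+\lambda K/k+C/\Delta_j\bigr).$$

**Proof.** Step 1 retires at most $gm_j$ pieces, and Step 4 retires at most $\lambda m_j+3t_j$.

Consider Step 5 in a cell $Y$. Choose one far portal from each piece retired there, and call the resulting set $Q$. In the layout of $v\in Q$ we have $\operatorname{val}[0,\tau]\le\Delta$, and hence $\operatorname{val}[\tau,D]>\Delta$. So $\tau<D$, which means that $\tau$ is the $g$th largest height. At most $g-1$ vertices $w\in Q$ then have $b_w>\tau$. Draw an arc from $v$ to each of them other than $v$ itself.

Take an independent set $U\subseteq Q$ with $|U|\ge|Q|/(2g)$, and apply Lemma 2 to it. If $v\in U$ receives paths, they end at vertices with $b_w\le\tau$ in the layout of $v$. By Lemma 5(a) they cost more than $\Delta$. Therefore

$$|Q|\le2g\bigl(|\partial Y|+2c(Y)/\Delta\bigr).$$

Summing over cells, Step 5 retires at most $2g(\beta_j+2C/\Delta_j)$ pieces. Lemma 7 finishes the proof. ■

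**Selecting $k$ terminals:** We arrange the output in a rooted tree. Its nodes are the pieces, the pairs $(Y,j)$ that have an anchor set, and a dummy root. The *label* of a piece is its set of portals, and the label of a pair is its anchor set. Each label consists of at most $g$ terminals. The parents are assigned as follows.

- The pairs $(Y,0)$ and the pieces retired in phase 0 are children of the dummy root. Each of these tree edges has price $g\Delta_0$.
- Let $j\ge1$, and consider a pair $(Y,j)$ or a piece retired in phase $j$. Its label consists of portals of pieces that were live in a single cell $Y'$ at the end of phase $j-1$. Its parent is $(Y',j-1)$. None of these portals was far then. So fans of total cost at most $2g\Delta_{j-1}$ link its label to the label of its parent. This amount is the price of the tree edge.
- A piece that survives phase $J$ is attached to the pair of its final cell in the same way, at price $2g\Delta_J$.

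By Lemma 8 and (3), and since $\Delta_0K/k=\Lambda C$ and $J=O(\Lambda)$, the total price is at most

$$\sum_{j=0}^J4g\Delta_j(m_j+u_j)+2g\Delta_JK=O(g^2\lambda\Lambda C).$$

List the pieces in depth-first order. Each owns at most $k$ terminals, so the list can be cut into consecutive blocks that own between $k$ and $3k$ terminals each. There are at least $K/(3k)$ blocks.

For each block take the minimal subtree connecting its pieces. A tree edge belongs to at most two of these subtrees, because the pieces below it are consecutive. The pockets are disjoint, so they cost at most $C$ in total. Hence for some block, the price of its subtree plus the cost of its pockets is

$$O(g^2\lambda\Lambda)\cdot kC/K=O(\lambda^5)\cdot\Delta_0 .$$

Let $H'$ consist of these pockets and the fans of this subtree. If the top node of the subtree is not the dummy root, let $P$ be its label. Otherwise let $P$ be the union of the labels of its children in the subtree.

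By Lemmas 1 and 3, every terminal owned by the block is linked to $P$ in $H'$. Moreover $c(H')+\Delta_0|P|=O(\lambda^5)\cdot\Delta_0$. This gives both bounds of Theorem 2. ■

## 3 A Polylogarithmic Approximation for $(k,\lambda)$-Steiner Subgraph

We now derive Theorem 1. The grouping of terminals by LP value follows [15], where the idea is credited to Bateni and Chuzhoy [2].

For each terminal, compute by min-cost flow the cheapest way to serve it alone. Let $L$ be the largest of these costs among the terminals served by an optimum solution, so $L\le\mathrm{OPT}$. We try all of the at most $n$ candidates for $L$ and return the best solution found. Terminals whose individual cost exceeds $L$ are removed from $T$ but stay in the graph.

Let $\mathcal P_v$ be the set of $v,r$-paths. Constraint (6) is included only in the vertex version.

$$
\begin{array}{llrcllr}
\textbf{LP-SS}&\min&\sum_e c(e)x_e\\
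&\text{s.t.}&\sum_{p\in\mathcal P_v}\varphi(p)&=&\lambda y_v&v\in T&(4)\\
&&\sum_{p\in\mathcal P_v:\,e\in p}\varphi(p)&\le&\min\{x_e,y_v\}&v\in T,\ e\in E&(5)\\
&&\sum_{p\in\mathcal P_v:\,w\in p}\varphi(p)&\le&y_v&v\in T,\ w\notin\{v,r\}&(6)\\
&&\sum_{v\in T}y_v&\ge&k&&(7)\\
&&0\le y_v\le1,\quad x,\varphi&\ge&0
\end{array}
$$

This LP has a compact flow formulation, so it can be solved in polynomial time. For the correct $L$, its value $\mathrm{OPT}^*$ is at most OPT.

We use a known rounding result. Suppose $z\in[0,1]^E$ supports a flow of value $\lambda$ to $r$ from each terminal of a set $T'$ separately. In the vertex version, require also that intermediate vertices carry at most one unit of each flow. Then a subgraph serving all of $T'$ with cost at most $\alpha\sum_ec(e)z_e$ can be found in polynomial time. In the edge version $\alpha=2$, by Jain [14]. In the vertex version $\alpha=O(\lambda^2)$ suffices, by Nutov [19]. His algorithm has $\lambda$ augmentation stages, each covering $O(\lambda)$ uncrossable biset families at twice their LP cost.

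Let $(x,y,\varphi)$ be optimal for LP-SS. For $0\le i\le\lceil\log_2n\rceil$, put

$$T_i=\{v:2^{-i-1}<y_v\le2^{-i}\},\qquad k_i=\lceil2^{-i}|T_i|\rceil .$$

The terminals in no $T_i$ have total $y$-value at most $1/2$. By (7) and integrality, $\sum_ik_i\ge k$. So it is enough to serve $k_i$ terminals of each nonempty $T_i$.

If $k_i=1$, we serve any one terminal of $T_i$ at cost at most $L$.

Otherwise $k_i/|T_i|\le2^{1-i}$. For $v\in T_i$, dividing the flow of $v$ by $y_v$ gives a flow of value $\lambda$ under the capacities $z_e=\min\{1,2^{i+1}x_e\}$. In the vertex version it also respects unit vertex capacities, by (6). Rounding yields a subgraph $H_i$ that serves $T_i$ and costs at most $\alpha2^{i+1}\mathrm{OPT}^*$.

Apply Theorem 2 to $H_i$, with terminal set $T_i$ and quota $k_i$. Buy the resulting subgraph $H'$, and serve each vertex of $P$ individually. This serves $k_i$ terminals of $T_i$ at cost

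$$O(\lambda^5\Lambda)\cdot2^{1-i}\cdot\alpha2^{i+1}\mathrm{OPT}^*+O(\lambda^5)L=O(\alpha\lambda^5\log n\log\log n)\cdot\mathrm{OPT}.$$

Summing over the $O(\log n)$ values of $i$ proves Theorem 1. ■

## 4 Lower Bounds

We first show that logarithmic losses occur in both parts of the algorithm when $\lambda=3$. Both examples use the fact that a forest with $j\ge1$ vertices of degree at least 3 has at least $j+2$ leaves.

**The integrality gap:** Take a complete binary tree of depth $h$ with edges of cost zero, and join each leaf to $r$ by an edge of cost 1. The terminals are the vertices at depths $1,\dots,h-1$, and $k=h-1$.

Give a terminal $v$ at depth $i$ the value $y_v=2^{-i}$. It sends $y_v$ units into the subtree of each of its two children and $y_v$ units into the subtree of its sibling, spread evenly over the leaves. This is feasible with $x=1$ on the tree and $x=2^{1-h}$ on the edges at $r$. So $\mathrm{OPT}^*\le2$.

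In an integral solution, the paths of the $k$ served terminals form a forest once $r$ is deleted. These terminals have degree 3 in the forest, and each leaf of the forest needs its edge to $r$. So $\mathrm{OPT}\ge k+2=\Omega(\log n)$.

**The loss in pruning:** Let $H$ be a 3-connected cubic graph on $K+1$ vertices with girth $\Omega(\log K)$, such as a cubic Cayley graph from [18]. Give every edge cost 1. One vertex is $r$ and the others are terminals.

Suppose we require $|P|\le p$ for a constant $p$, and take $k=2p$. Extend $H'$ by three new disjoint paths from each vertex of $P$ to $r$. If $H'$ is a forest, consider the paths of the served terminals outside $P$, stopped when they reach $P\cup\{r\}$. They form a forest with at most $p+1$ leaves, so there are at most $p-1$ such terminals. Fewer than $k$ terminals are then served. Hence $H'$ must contain a cycle, and $c(H')=\Omega(\log K)$, whereas $(k/K)c(H)=O(1)$.

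**Proof of Theorem 3.** The Small-Set Expansion Hypothesis [20] says that for every $\eta>0$ there is a $\delta>0$ for which the following problem is NP-hard. We are given the normalized adjacency matrix $W$ of a regular graph on $N$ vertices, which is symmetric and has row sums 1. Write $s_0=\delta N$ and $W(A)=\sum_{u,v\in A}W_{uv}$. The task is to distinguish two cases:

- YES: some set $A$ of size $s_0$ has $W(A)\ge(1-\eta)s_0$.
- NO: every set $A$ of size $s_0$ has $W(A)\le\eta s_0$.

Fix $\lambda\ge3$ and an integer $M\ge1$, and put $d=10\lambda$. We choose constants in this order: a small $\eta$, the corresponding $\delta$, a large integer $\rho$, and an integer $b\ge10\rho^2d^\rho$. Let $s=bs_0$, and take $b$ divisible by 125.

Replace each vertex by $b$ copies. For distinct copies $u,v$ of vertices $\bar u,\bar v$, put $w_{uv}=W_{\bar u\bar v}/b$. Form a random graph $G_0$ by including each pair independently with probability $dw_{uv}$, at cost 1. Join a new root $r$ to every vertex at cost $\rho$. All vertices of $G_0$ are terminals, and $k=s/125$.

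*The YES case.* Let $A$ be the $s$ copies of the vertices of the promised set. For small $\eta$, the expected number of edges in $G_0[A]$ is between $4.5\lambda s$ and $5\lambda s$. The expected sum of squared degrees over $A$ is at most $2d^2s$. The expected number of cycles of length at most $\rho$ in $G_0[A]$ is at most $\rho d^\rho s/b\le s/(10\rho)$.

By the inequalities of Chebyshev and Markov, with probability at least $0.8-o(1)$ all of the following hold:

- $G_0[A]$ has between $4\lambda s$ and $6\lambda s$ edges.
- Its squared degrees sum to at most $20d^2s$.
- It has at most $s/\rho$ cycles of length at most $\rho$.

By Mader's theorem [17], a graph of average degree at least $4\lambda$ has a $\lambda$-vertex-connected subgraph. Repeatedly remove the edges of such a subgraph from $G_0[A]$ until fewer than $2\lambda s$ edges remain. The removed subgraphs have at least $2\lambda s$ edges in total. By Cauchy–Schwarz they cover at least $(4\lambda s)^2/(20d^2s)=k$ vertices.

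Each removed subgraph has more than $\rho$ edges or contains a cycle of length at most $\rho$. So there are at most $7\lambda s/\rho$ of them. Buy them all, together with the edges from $r$ to $\lambda$ distinct vertices of each. This serves $k$ terminals in the vertex version, and hence also in the edge version. The cost is at most $6\lambda s+7\lambda^2s\le9\lambda^2s$.

*The NO case.* We first claim that every set $A$ of at most $Ms$ copies satisfies

$$\sum_{u\ne v\in A}w_{uv}\le38M^2\eta s. \tag{8}$$

Any set $Z$ of original vertices can be divided into at most $3|Z|/s_0+1$ parts of size at most $s_0/2$. The union of any two parts has $W$-value at most $\eta s_0$. Thus $W(Z)\le(3|Z|/s_0+1)^2\eta s_0$.

Now put each original vertex in $Z$ independently, with probability equal to the fraction of its copies in $A$. The left side of (8) is at most $b\,\mathbb E[W(Z)]$, and $\mathbb E[|Z|^2]\le2M^2s_0^2$. This proves (8).

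Suppose the edge version has a solution of cost at most $Ms$. Keep only the paths of $k$ served terminals, and let $A$ be the vertices other than $r$ that remain. At most $\gamma s$ edges meet $r$, where $\gamma=M/\rho$. Choose $\rho$ so large that $\gamma\le1/250$ and $(e/(\gamma\delta))^\gamma\le2$.

Every vertex of $A$ has degree at least 2, and $k$ of them have degree at least 3. So the solution has at least $|A|+k/4$ edges inside $A$, and in particular $|A|\le Ms$. Each of its components inside $A$ meets an edge to $r$. It follows that $G_0$ contains a forest with at most $Ms$ vertices and at most $\gamma s$ trees, together with at least $k/4=s/500$ further edges on the same vertex set.

We bound the expected number of such forests, at first ignoring the further edges. There are at most $(e/(\gamma\delta))^{\gamma s}\le2^s$ choices for the set of tree roots, and at most $4^a$ ordered forests on $a$ vertices. Given the roots and the shape, the expected number of embeddings is at most $d^a$, since every row of $w$ sums to at most 1. The expected total is therefore at most $2^{s+1}(4d)^{Ms}$.

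Condition on the presence of one forest. By (8), the number of further edges on its vertex set is a sum of independent indicators with mean at most $19dM^2\eta s$. By the Chernoff bound, it reaches $s/500$ with probability at most $(9500e\,dM^2\eta)^{s/500}$. So a solution of cost at most $Ms$ exists with probability at most

$$2\Bigl(2(4d)^M(9500e\,dM^2\eta)^{1/500}\Bigr)^s .$$

This is $o(1)$ once $\eta$ is small enough in terms of $M$ and $\lambda$.

An approximation with ratio below $M/(9\lambda^2)$, for either version, would thus distinguish the two cases in randomized polynomial time. Since $M$ is arbitrary, the theorem follows. ■

**Proof of Theorem 4.** We reduce from Minimum Monotone Satisfying Assignment. Given a formula of AND and OR gates, that problem asks for a satisfying assignment with the fewest true variables. Dinur and Safra [8] proved it NP-hard to approximate within $2^{\log^{1-\epsilon}n}$ for every $\epsilon>0$.

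Call the gates and variables *nodes*. An OR gate has one *requirement*, the set of its inputs. An AND gate has one singleton requirement for each input. A gate is true exactly when each of its requirements has a true member.

The graph has the following parts.

- A clique $Z$ on $\lambda+1$ vertices.
- A *clause vertex* for each requirement. For each member $h$ of the requirement, there is a new *port* of $h$ adjacent to the clause vertex.
- A cycle for each node $h$, called its *ring*. The ring has one *attachment* vertex adjacent to each clause vertex of $h$, and two attachment vertices adjacent to each port of $h$. These attachments are all distinct. The other ring vertices are *plain*. There are at least three plain vertices, and no two attachments are consecutive.

Join each attachment to $\lambda-3$ vertices of $Z$, and every other vertex outside $Z$ to $\lambda-2$ vertices of $Z$. Every ring vertex now has degree exactly $\lambda$.

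Add plain vertices to the ring of the output gate until it has more vertices than the rest of the graph, and let $k$ be its length. One edge in the ring of each variable costs 1. All other edges cost zero.

Given a satisfying assignment, take the subgraph induced by $Z$ and the rings, clause vertices and ports of all true nodes. It has at least $k$ vertices, and its cost is the number of true variables. The clique $Z$ is $\lambda$-edge-connected. We check in turn that each other vertex has $\lambda$ edge-disjoint paths to vertices already known to be $\lambda$-edge-connected to $Z$. Besides its own edges to $Z$:

1. A plain vertex reaches $Z$ through the nearest plain vertex in each direction along its ring.
2. An attachment has two plain neighbors, and it reaches $Z$ through its port or clause vertex.
3. A port has two attachment neighbors.
4. A clause vertex has an attachment neighbor and is adjacent to the port of a true member.

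So the subgraph is $\lambda$-edge-connected.

Conversely, take any subgraph of minimum degree at least $\lambda$ with at least $k$ vertices. If it contains a ring vertex, it contains all edges at that vertex. It then contains the whole ring and the clause vertices of that node. By the choice of $k$, it contains the output ring.

A clause vertex has only $\lambda-1$ edges that do not lead to ports, so its presence forces one of its ports. A port has only $\lambda-1$ edges that do not lead to its ring, so its presence forces that ring.

Set a variable to true when its ring is present. By induction from the variables upward, every node whose ring is present is true. So the formula is satisfied, and the number of true variables is at most the cost of the subgraph. The two optima are equal and the graph has polynomial size, which proves the theorem. ■

## A Missing Proofs

**Proof of Lemma 2.** Color some vertices of a graph black and the rest white. Two black vertices are *$\lambda$-element-connected* if they are joined by $\lambda$ paths that share no edge and no white vertex. Hind and Oellermann [13] proved the following (see also [6, Theorem 1.3]). If the black vertices are pairwise $\lambda$-element-connected, then any edge between two white vertices can be either deleted or contracted so that they remain so.

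Take the graph formed by $Y$, and add a vertex $o$ adjacent to all of $\partial Y$. Color $U\cup\{o\}$ black. Subdivide each edge with both ends in $U$ by a white vertex, dividing its cost between the two halves.

Each $v\in U$ is linked to $\partial Y$. So it stays connected to $o$ after the removal of fewer than $\lambda$ edges and white vertices. Hence the black vertices are pairwise $\lambda$-element-connected.

Apply the theorem until no two white vertices are adjacent. The remaining white vertices represent disjoint trees of the original graph. Each $v\in U$ is adjacent to $\lambda$ of these trees, each of which has another black neighbor.

If a tree's only black neighbors are $v$ and $o$, call $v$ exceptional. Such a tree contains a vertex of $\partial Y$, so at most $|\partial Y|$ vertices are exceptional.

Now take a tree with at least two neighbors in $U$, and attach each of them to it as a leaf by one edge. A tour around the enlarged tree gives each of these leaves a path to the next one. The total cost of these paths is at most twice the cost of the enlarged tree. The enlarged trees are edge-disjoint. Every non-exceptional $v$ receives paths through $\lambda$ different trees, as required. ■

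**Proof of Lemma 5.** (a) Consider one of the paths and a point $\theta\in(\theta_1,\theta_2)$. The interval of the first vertex is above $\theta$, and that of the last vertex is below it. So $\theta$ lies in the interval of an internal vertex, or in the gap between the intervals of two consecutive vertices. The gaps have total length at most the cost of the path. Summing over the $\lambda$ paths shows that $\lambda(\theta_2-\theta_1)$ is at most their total cost plus $\int_{\theta_1}^{\theta_2}\omega$.

(b) By flow integrality, $\operatorname{fan}(v,B)$ is the minimum cost of sending $\lambda$ units from $v$ to $B$ with capacity 1 at every vertex other than $v$. The dual maximizes $\lambda D-\sum_wz_w$ over $D$ and $z\ge0$ with $z_v=0$. Its constraints are $D\le c(p)+\sum_{w\in p}z_w$ for every path $p$ from $B$ to $v$.

The dual has optimum $\operatorname{fan}(v,B)$, and it is unbounded if no fan exists. So we can compute a dual solution of value greater than $\Gamma$, using shortest paths for separation.

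Let $a_w$ be the minimum of $D$ and all the values $c(p)+\sum_{u\in p,\,u\ne w}z_u$, where $p$ is a path from $B$ to $w$. Let $b_w=a_w+z_w$. For every edge $uw$ we have $a_w\le b_u+c(uw)$ and $a_u\le b_w+c(uw)$, so this is a layout. Also $a_v=D$, and $a_w=0$ on $B$. Finally $\operatorname{val}[0,D]\ge\lambda D-\sum_wz_w>\Gamma$. ■

**Proof of Lemma 6.** Let $\Theta$ be the set of levels in $(0,\tau)$ that are not endpoints of intervals and have $\omega(\theta)\le\lambda-1$. The integrand $\lambda-\omega$ is at most $\lambda$, and it is nonpositive almost everywhere outside $\Theta$. So $\Theta$ has measure greater than $\Delta/\lambda$.

Write $t(\theta)$ for the number of edges discarded at level $\theta$. If $t(\theta)=0$ for some $\theta\in\Theta$, that level works, because $\psi$ is superadditive. So assume $t\ge1$ on $\Theta$, and let $M=c(Y)$.

Define $\nu(\theta)$ as $c(Y^-)$ plus a term for each discarded edge $e$. The term is $c(e)$ times the fraction of the gap between the intervals of its endpoints that lies below $\theta$. As $\theta$ increases, an edge moves from $Y^+$ to $Y^-$, possibly being discarded in between. So $\nu$ is nondecreasing. Each gap has length at most $c(e)$, so $\nu'\ge t$ almost everywhere. Also

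$$c(Y^-)\le\nu,\qquad c(Y^+)\le M-\nu .$$

Remove from $\Theta$ its lowest and its highest part of measure $\Delta/(4\lambda)$. On the remainder, both $\nu$ and $M-\nu$ are at least $\Delta/(4\lambda)\ge\varepsilon$. The remainder has measure at least $\Delta/(2\lambda)$. So one of the inequalities $\nu\le M/2$ and $M-\nu\le M/2$ holds on a subset of measure at least $\Delta/(4\lambda)$. We treat the first case. The second is the same with $M-\nu$ in place of $\nu$ and the direction reversed.

While $\varepsilon\le\nu\le M/2$, the function $-\ln\ln(M/\nu)$ is nondecreasing. Its total increase is at most $\ln\ln(C/\varepsilon)-\ln\ln2\le\ell$, and its derivative is at least $t/(\nu\ln(M/\nu))$. Hence some level of our subset satisfies

$$\Delta\cdot t\le4\lambda\ell\cdot\nu\ln(M/\nu).$$

At this level,

$$\psi(M)-\psi(c(Y^-))-\psi(c(Y^+))\ge M\ln\frac M\varepsilon-\nu\ln\frac\nu\varepsilon-(M-\nu)\ln\frac M\varepsilon=\nu\ln\frac M\nu .$$

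This proves the inequality of the lemma with 4 in place of 5. The split is constant between consecutive interval endpoints, so there are only $O(|V|)$ candidates to test. The slack between 4 and 5 allows the logarithms to be evaluated with polynomially many bits. ■
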